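# THE NORMALIZING CONSTANT IN MAP ESTIMATION OF RANDOM FIELDS: EXACT SMALL BALL ASYMPTOTICS FOR ELLIPTIC GAUSSIAN FIELDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A complete asymptotic expansion is derived for the logarithm of the probability that an elliptic Gaussian field stays uniformly within $\varepsilon$ of zero. The field lives on a compact $d$-dimensional domain or manifold. Its squared Cameron–Martin norm is a coercive quadratic form in the derivatives up to an integer order $s>d/2$, with smooth coefficients and Dirichlet type or free boundary conditions. Every coefficient of the expansion is an integral of local densities, except for the constant term, which also contains the zeta-regularized determinant of the inverse covariance. This describes, up to a factor $1+o(1)$, the normalizing constant of the Onsager–Machlup functional and its dependence on the model.

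AMS Subject Classification: Primary 60G60, 60G15. Secondary 60H15, 58J52, 93E10.

KEYWORDS: Small ball probabilities, Onsager–Machlup, Stochastic PDE, Zeta determinant, MAP estimation.

## 1. INTRODUCTION

This paper determines the exact asymptotics of $\mathbb P(\|u\|<\varepsilon)$, where $u$ is an elliptic Gaussian field and $\|\cdot\|$ is the sup norm. The main example is the solution of

$$Pu=n\ \text{ in } D,\qquad\text{with Dirichlet conditions on }\partial D. \tag{1.1}$$

Here $D\subset\mathbb R^d$ is smooth and bounded, $n$ is white noise, and $P$ is an invertible strongly elliptic operator of order $2k>d/2$ with smooth coefficients.

Dembo and Zeitouni [6] define the maximum a-posteriori (MAP) estimator of $u$, given a noisy observation $y$, as a maximizer of

$$J_y(\phi)=\lim_{\varepsilon\to0}\frac{\mathbb P(\|u-\phi\|<\varepsilon\mid y)}{\mathbb P(\|u\|<\varepsilon)}. \tag{1.2}$$

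For diffusions with additive noise, the explicit Brownian small ball probability serves as the denominator for every drift [10]. They point out that for $d>1$ the denominator cannot in general be borrowed from another model, and they single this out as the principal obstacle in several dimensions. Their prototype is

$$\text{(P)}\qquad \Delta u-\alpha^2u=n\ \text{ in }[0,1]^2,\qquad u=0\ \text{ on the boundary}.$$

We find out what this denominator is. Put $Q=P^*P$, $s=2k$ and $\nu=s-d/2$. Theorem 2.1 states that, to all orders,

$$\log\mathbb P(\|u\|<\varepsilon)\ \sim\ -\sum_{j\ge0}A_j\,\varepsilon^{(j-d)/\nu}+\frac s\nu\,\zeta_Q(0)\log\varepsilon+\frac12\log\det Q. \tag{1.3}$$

Here $\zeta_Q$ is the spectral zeta function and $\det Q=e^{-\zeta_Q'(0)}$. The $A_j$ and $\zeta_Q(0)$ are integrals of local densities, as in the expansion of the heat trace. The determinant is the only global quantity. For (P) the result is

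$$\mathbb P(\|u\|<\varepsilon)=C\,e^{c_1\alpha^2}\det(\alpha^2-\Delta)\ \varepsilon^{\frac12-\frac{\alpha^2}{2\pi}}\exp\Big(-\frac{\kappa}{\varepsilon^2}-\frac{4\sigma}{\varepsilon}\Big)\,(1+O(\varepsilon)), \tag{1.4}$$

with universal constants $C>0$, $\kappa>0$, $\sigma$ and $c_1$. For $\Delta u=n$ in a smooth planar domain, the power of $\varepsilon$ is one third of the Euler characteristic.

Exact small ball asymptotics are well developed for Hilbert norms, where the probability is a function of the spectrum; see the survey [17]. In the sup norm they are classical for Brownian motion and diffusions. For more general Gaussian functions the known results concern the logarithm. Its order follows from metric entropy [11], and Mourtada [16] has recently characterized it up to constants. For fractional Brownian motion the leading coefficient exists [13]. For locally nondeterministic fields, two-sided bounds are given in [12], where the existence of the leading coefficient is left open. The term $\kappa/\varepsilon^2$ in (1.4) is the free energy predicted by Helfrich [9] for a membrane between two walls. We know of no earlier exact sup norm asymptotics for an elliptic field with $d\ge2$.

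The proof magnifies the domain until the ball has radius one, and then uses two facts.

- The probability of the ball is a smooth function of the coefficients, with polynomial bounds, even when the Gaussian laws involved are mutually singular (Theorem 3.1). This is what allows variable coefficients and curved boundaries. We obtain it from an algorithm which tests the ball event by reading few linear functionals of the field. Bounding a derivative by a number of queries is a familiar idea for Boolean functions [18].
- The field conditioned on the ball has short range dependence (Theorem 4.1). We use the Helffer–Sjöstrand representation [8] with Combes–Thomas weights [5]. Related results concern the lattice free field between walls [4] and pinned lattice membranes in $d\ge4$ [3], [20].

The identification of a zeta determinant with the constant term of a Fredholm determinant is classical [21].

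We treat only differential operators with smooth coefficients on compact spaces. Universal constants such as $\kappa$ are shown to exist but are not evaluated.

Section 2 defines the model and states the main theorem. Sections 3 and 4 prove the two facts above, and Section 5 derives the expansion. Section 6 returns to the estimation problem.

## 2. MODEL DEFINITION

Let $M$ be a compact smooth Riemannian manifold of dimension $d$. It may have a boundary and corners, so that charts take values in $[0,\infty)^p\times\mathbb R^{d-p}$. The volume element in a chart is $\rho\,dx$. We write $\|\cdot\|_A$ for the sup norm over a set $A$, and $\|\cdot\|_2$, $\|\cdot\|_{s,2}$ for the norms of $L^2$ and of the Sobolev space $W^{s,2}$.

Fix an integer $s>d/2$ and put $\nu=s-d/2$. Since $\nu\ge1/2$, we have $W^{s,2}\subset C^{1/2}$. Attach to each boundary hypersurface $F$ an integer $k_F\in\{0,\dots,s\}$. Let $\mathcal H$ consist of the functions in $W^{s,2}(M)$ whose derivatives of order less than $k_F$ vanish on $F$, for every $F$.

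Let $q(\psi)$ be the integral over $M$ of an expression which in each chart reads

$$\sum_{|\alpha|,|\beta|\le s}a_{\alpha\beta}(x)\,\partial^\alpha\psi\,\partial^\beta\psi\,dx, \tag{2.1}$$

with smooth real $a_{\alpha\beta}=a_{\beta\alpha}$. We assume throughout that

$$q(\psi)\ge c\|\psi\|_{s,2}^2,\qquad\psi\in\mathcal H. \tag{2.2}$$

Let $Q$ be the self-adjoint operator of $q$ in $L^2(M)$. Let $u$ be the continuous centered Gaussian field with Cameron–Martin space $(\mathcal H,q)$, that is, with covariance $Q^{-1}$.

The model (1.1) is the case $s=2k$, $k_F=k$, $q(\psi)=\|P\psi\|_2^2$. Condition (2.2) holds because $P:\mathcal H\to L^2$ is an isomorphism [1]. For (P) it follows by expansion in sines. The Whittle–Matérn fields on a closed manifold, with $Q=(\alpha^2-\Delta)^s$ and $\alpha\neq0$, are also included.

**Definition 2.1.** Give $\partial^\gamma a_{\alpha\beta}$ the weight $2s-|\alpha|-|\beta|+|\gamma|$, and give $\partial^\gamma\rho$ the weight $|\gamma|$. A *density of weight $i$* is a polynomial in the quantities of positive weight, homogeneous of weight $i$, whose coefficients are smooth functions of the quantities of weight zero.

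A linear functional $\mathcal A$ on $C^\infty(M)$ is *local of weight $j$* if, for $\omega$ supported in any one chart,

$$\mathcal A(\omega)=\sum_{I\subset\{1,\dots,p\}}\ \sum_{|\gamma|\le j-|I|}\ \int_{\{x_i=0,\ i\in I\}}e_{I,\gamma}\,\partial^\gamma\omega. \tag{2.3}$$

Here $e_{I,\gamma}$ is a density of weight $j-|I|-|\gamma|$, given by a formula which depends on the model only through $d,s,p$ and the integers $k_F$ of the chart. The number $\mathcal A(1)$ is then a *local invariant of weight $j$*.

**Theorem 2.1.** *Assume (2.2). The function $\zeta_Q(z)=\operatorname{Tr}Q^{-z}$ continues meromorphically and is regular at $0$, and $\zeta_Q(0)$ is a local invariant of weight $d$. There are local invariants $A_j$ of weight $j$, with $A_0>0$, such that for every $N\ge d$,*

$$\log\mathbb P(\|u\|<\varepsilon)=-\sum_{j=0}^NA_j\varepsilon^{(j-d)/\nu}+\frac s\nu\zeta_Q(0)\log\varepsilon+\frac12\log\det Q+O\big(\varepsilon^{(N+1-d)/\nu}\big). \tag{2.4}$$

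As a check, take the Brownian bridge on $[0,T]$. Then $s/\nu=2$, $\zeta_Q(0)=-1/2$ and $\det Q=2T$. This agrees with the classical asymptotics $\sqrt{2\pi T}\,\varepsilon^{-1}\exp(-\pi^2T/8\varepsilon^2)$.

We now magnify the model. Put $\ell=\varepsilon^{1/\nu}$, and let $M_\ell$ be $M$ with all distances divided by $\ell$. The field $v=u/\varepsilon$ has the form $q_\ell=\ell^{2\nu}q$. If the points of a chart are written as $x+\ell y$, the coefficients of $q_\ell$ and the volume density of $M_\ell$ are

$$\ell^{2s-|\alpha|-|\beta|}a_{\alpha\beta}(x+\ell y),\qquad\rho(x+\ell y). \tag{2.5}$$

Until Section 6, norms and integrals of $v$ and $\psi$ refer to $M_\ell$. By (2.2), $q_\ell$ controls the derivatives of order $s$ uniformly in $\ell\le1$. By interpolation,

$$q_\ell(\psi)+\|\psi\|_2^2\asymp\|\psi\|_{s,2}^2. \tag{2.6}$$

We also have $q_\ell(\psi)\ge cR^{-2s}\|\psi\|_{s,2}^2$ in two situations. One is $R\asymp1/\ell$, by (2.2). The other is that $\psi$ vanishes outside a coordinate box of side $R$, by Poincaré's inequality.

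Constants $c,C,C_n$ may depend on the model, the chart and a test function, but not on the scale parameters. The notation $O(L^{-\infty})$ means $O(L^{-n})$ for every $n$.

We use the following consequence of Kolmogorov's criterion and Gaussian concentration. Suppose that the Cameron–Martin unit ball of a centered Gaussian field $v$ on the unit cube lies in the ball of radius $\sigma$ of $C^{1/2}$. Then

$$\mathbb P(\|v\|_{C^{1/4}}>t\sigma)\le Ce^{-ct^2}. \tag{2.7}$$

For a function $b$ with values in $(0,\infty]$, called the wall, and a function $0\le m\le3$, called the mass, put

$$Z(b,m)=\mathbb E\Big[1\{|v|\le b\text{ everywhere}\}\exp\Big(-\tfrac12\int mv^2\Big)\Big].$$

**Lemma 2.1.** *Let $L\ge2$. Let $v$ be a centered Gaussian field on $M_\ell$ or on an orthant, vanishing outside a set of diameter $CL$, with Cameron–Martin norm at least $L^{-C}\|\cdot\|_{s,2}$. Then:*

*(a) $\mathbb P(\|v\|_{C^{1/4}}>t)\le2\exp(-t^2/L^C)$.*

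*(b) $Z(b,m)\ge\exp(-L^C)$ if $b\ge1/8$.*

*(c) $\log Z$ is concave in $b$. If $b\ge1/4$ and $\delta\ge0$, then $0\le\log Z((1+\delta)b,m)-\log Z(b,m)\le\delta L^C$.*

**Proof.** Part (a) follows from (2.7) and a union bound over unit cubes.

For (b), choose $t=L^C$ so that $\|v\|_{C^{1/4}}\le t$ has probability at least $1/2$. On this event, $|v|\le1/16$ on a suitable net of $L^{C'}$ points implies $\|v\|\le1/8$. Each of these pointwise conditions has probability at least $L^{-C}$. The Gaussian correlation inequality [19] now gives (b), since $\int mv^2\le L^C$ when $\|v\|\le1/8$.

Concavity is the log-concavity of Gaussian measures. The concave function $t\mapsto\log Z(tb,m)$ is nonpositive and is at least $-L^C$ at $t=1/2$. This bounds its slope for $t\ge1$. ∎

By (c), it does not matter whether the ball is open or closed.

## 3. SMOOTH DEPENDENCE ON THE MODEL

Let $E=\{y\in\mathbb R^d:y_i\ge-z_i,\ i\le p\}$, where $z_i\ge-1$, and put $B_r=E\cap[-r,r]^d$. Attach integers $k_F$ to the faces of $E$. For $R\ge8$, let $\mathcal V_R$ be the space of functions in $W^{s,2}(E)$ which satisfy these boundary conditions and vanish outside $B_{2R}$.

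**Theorem 3.1.** *Let $L\ge R$. Let $t$ range over a box of fixed dimension with sides between $L^{-C}$ and $L^C$. Let $a_t$ be forms of type (2.1) on $\mathcal V_R$, with coefficients measurable in $y$ and smooth in $t$. Assume that the $t$-derivatives of the coefficients of each order $n\geq0$ are bounded by $L^{C_n}$, and that $a_t\ge L^{-C}\|\cdot\|_{s,2}^2$.*

*Let $v$ be the centered Gaussian field with Cameron–Martin space $(\mathcal V_R,a_t)$. Then $p(t)=\mathbb P_t(\|v\|_{B_R}\le1)$ is smooth, and*

$$|\partial_t^n\log p(t)|\le L^{C_n'}\quad\text{for all }n.$$

**Proof.** *Step 1: the algorithm.* Divide $B_R$ into $2^{jd}$ congruent boxes, the cells of level $j$. For a cell $S$, let $\Pi_S$ be the $L^2(S)$ projection onto polynomials of degree less than $s$.

Fix a depth $J$, and put $T=JL^{C_1}$ and $\delta_j=T2^{-j\nu}$. Let $G$ be the event that $\|v\|_{C^{1/4}}\le T$ and that

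$$\|v-\Pi_Sv\|_S\le\delta_j\quad\text{for every cell $S$ of every level }j\le J.$$

Rescale $S$ to the unit cube. By the Poincaré and Sobolev inequalities, (2.7) applies to $v-\Pi_Sv$ with $\sigma=L^C2^{-j\nu}$. Hence, by Lemma 2.1(a),(b), for $C_1$ large,

$$\mathbb P_t(G^c)\le C2^{Jd}\exp(-T^2/L^C)\le p^2e^{-J^2}. \tag{3.1}$$

The algorithm starts by reading $\Pi_Sv$ for $S=B_R$. When it has read a cell $S$ of level $j<J$, it reads the children of $S$ if and only if $\|\Pi_Sv\|_S>1-\delta_j$. It accepts if every cell of level $J$ that it has read satisfies $\|\Pi_Sv\|_S\le1$.

Let $\mathcal T$ be the tree of cells read, $E_J$ the event of acceptance, and $p_J=\mathbb P_t(E_J)$. On $G$,

$$\{\|v\|_{B_R}\le1-\delta_J\}\subset E_J\subset\{\|v\|_{B_R}\le1+\delta_J\}.$$

Take $J\ge J_0=\lceil C_2\log L\rceil$, with $C_2$ large. Lemma 2.1(c) and (3.1) give

$$|\log p_J-\log p|\le2^{-J\nu/2}. \tag{3.2}$$

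*Step 2: an accepting run reads few cells.* We claim that, for $r\ge1$,

$$\mathbb P_t\big(E_J\cap G,\ |\mathcal T|>T^Cr\big)\le CJe^{-r}. \tag{3.3}$$

Put $i_0=\lceil C_3\log T\rceil$, with $C_3$ large. The levels below $2i_0$ contain at most $T^C$ cells. Fix $j$ with $2i_0\le j<J$, and put $i=j-i_0$. Call a cell $S$ of level $i$ *critical* if

$$\|v\|_S\ge1+\delta_J-3\delta_j.$$

On $G$, every subdivided cell of level $j$ lies in a critical cell. Each critical cell contains at most $T^C$ of them. It therefore suffices to count critical cells.

Let $2S$ be the concentric double of $S$. If $2S$ meets a face with $k_F\ge1$, then $v$ vanishes at a point of $2S$. On $G$ the Hölder bound then gives $\|v\|_S<1/2$, and $S$ is not critical.

For each remaining cell choose $\psi_S\in\mathcal V_R$, supported in $2S$ and equal to $1$ on $S$, with

$$\sigma_S:=a_t(\psi_S)^{-1/2}\ge L^{-C}2^{-i\nu}.$$

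Split these cells into $3^d$ classes, in each of which the doubles are disjoint. Within a class the functions $\sigma_S\psi_S$ are $a_t$-orthonormal. Hence

$$v=v'+\sum_S\xi_S\sigma_S\psi_S,$$

where the $\xi_S$ are independent standard normal variables, independent of $v'$.

Given $v'$, the condition $\|v\|_S\le1+\delta_J$ says that $\xi_S$ lies in an interval $I_S$, possibly empty. If $S$ is also critical, then $\xi_S$ is within $3\delta_j/\sigma_S\le1/T$ of an endpoint of $I_S$. For every real $a$,

$$\mathbb P(a-1/T\le\xi\le a)\le e^3\,\mathbb P(a<\xi\le a+1/T)+e^{-T^2/2}.$$

Indeed, if $|a|\le T+1$ we compare the densities, and otherwise we use the normal tail bound. Apply this inequality and its mirror image at the two endpoints:

$$\mathbb P(\xi_S\in I_S,\ S\text{ critical}\mid v')\le e^3\,\mathbb P(\xi_S\notin I_S\mid v')+2e^{-T^2/2}.$$

It follows that

$$\mathbb E\big[1\{\xi_S\in I_S\}(1+e^{-3})^{1\{S\text{ critical}\}}\mid v'\big]\le1+e^{-T^2/2}.$$

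The variables inside this expectation are conditionally independent, and there are at most $2^{Jd}$ of them. So the number $K$ of critical cells in the class satisfies

$$\mathbb E\big[1\{\|v\|_{B_R}\le1+\delta_J\}(1+e^{-3})^K\big]\le2.$$

Markov's inequality and a union bound over classes and levels prove (3.3).

*Step 3: differentiation.* For a fixed tree $\tau$, let $Y_\tau=(\Pi_Sv)_{S\in\tau}$. The event $E_J\cap\{\mathcal T=\tau\}$ says that $Y_\tau$ belongs to a Borel set which does not depend on $t$.

The Gaussian vector $Y_\tau$ is supported on the image of $\mathcal V_R$. This is a fixed space of dimension at most $C|\tau|$. Let $\Sigma_t$ and $f_t$ be the covariance and density of $Y_\tau$ on it.

The covariance of $v$, as a form on the dual of $\mathcal V_R$, is the inverse of $a_t$. The hypotheses therefore give $\pm\partial_t^n\Sigma_t\le L^{C_n}\Sigma_t$, uniformly in $\tau$. Differentiating the Gaussian density, we obtain

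$$|\partial_t^nf_t|\le L^{C_n}(|\tau|+D_\tau)^nf_t,\qquad D_\tau=\langle Y_\tau,\Sigma_t^{-1}Y_\tau\rangle.$$

Summing over the finitely many trees gives

$$|\partial_t^np_J|\le L^{C_n}\,\mathbb E_t\big[1_{E_J}(|\mathcal T|+D_{\mathcal T})^n\big]. \tag{3.4}$$

Each $D_\tau$ is a chi-square variable, so $\mathbb P_t(D_\tau>C|\tau|+4r)\le e^{-|\tau|-r}$. There are at most $2^k$ trees with $k$ cells. Thus $D_{\mathcal T}\le C|\mathcal T|+4r$ outside an event of probability $Ce^{-r}$.

On $G$, combine this with (3.3), splitting at $r=T^2$ and using $p\ge\exp(-L^C)$. The contribution to the expectation in (3.4) is at most $T^{C_n}p_J$. On $G^c$, use $|\mathcal T|\le2^{(J+1)d}$, the Cauchy–Schwarz inequality and (3.1). The contribution is at most $C_np$. By (3.2), we conclude that

$$|\partial_t^n\log p_J|\le(JL)^{C_n}. \tag{3.5}$$

*Step 4: the limit.* On the parameter box we have the interpolation inequality

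$$\|f\|_{C^n}\le L^{C_n}\big(\|f\|_{C^0}\|f\|_{C^{2n}}\big)^{1/2}. \tag{3.6}$$

By (3.2), (3.5) and (3.6),

$$\|\log p_{J+1}-\log p_J\|_{C^n}\le(JL)^{C_n}2^{-J\nu/4}.$$

Sum over $J\ge J_0$, and use (3.5) for $J=J_0$. ∎

## 4. LOCALITY OF THE CONFINED FIELD

Fix a chart and a smooth function $0\le\omega\le1$ compactly supported in it. Fix once and for all $\eta\in C_c^\infty((-1,1)^d)$ with $0\le\eta\le1$ and $\int\eta=1$.

Let $x$ lie in a small neighbourhood of the support of $\omega$, with $x_i\ge-\ell$ for $i\le p$. Write the points of the chart as $x+\ell y$. This is the setting of Section 3, with $z_i=x_i/\ell$. We take $8\le R\le c/\ell$, with $c$ so small that $B_{8R}$ stays in the chart, and we regard $\mathcal V_R$ as a subspace of $\mathcal H$. Put

$$\omega_x(y)=\eta(y)\,\omega(x+\ell y).$$

We perturb a constant wall $b$ or a constant mass $m$ inside $B_1$, in one of three ways:

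- (i) $1\le b<\infty$ and $m=1$, with $b_\theta=b(1+\theta\omega_x)$, $m_\theta=1$, $|\theta|\le1/2$.
- (ii) $b=1$ and $0\le m\le1$, with $b_\theta=1$, $m_\theta=m+\theta\omega_x$, $0\le\theta\le1/2$.
- (iii) $b=\infty$ and $m=1$, with $b_\theta=\infty$, $m_\theta=1+\theta\omega_x$, $0\le\theta\le1/2$.

For the field on the whole of $M_\ell$, put

$$F(\theta)=\log Z(b_\theta,m_\theta)-\log Z(b,m).$$

Define $F_R(\theta)$ in the same way for the *system of radius $R$*. This system has Cameron–Martin space $(\mathcal V_R,q_\ell)$. Its wall is $b_\theta$ on $B_R$ and $\infty$ elsewhere. Its mass is $m_\theta$ on $B_{R/2}$ and $m+1$ elsewhere.

**Theorem 4.1.** *Uniformly in $x,\ell,b,m,\theta$,*

$$F_{2R}-F_R=O(R^{-\infty}).$$

*If $c/(2\ell)\le R\le c/\ell$, then also $F-F_R=O(R^{-\infty})$.*

The proof rests on the next lemma, which is proved in the Appendix.

**Lemma 4.1.** *There is $\delta_0>0$ with the following property. Let $\mathcal V$ be $\mathcal H$ or $\mathcal V_{2R}$. Let $\mu$ have density proportional to $e^{-U}$ with respect to the Gaussian law of $(\mathcal V,q_\ell)$, where*

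$$U(v)=\sum_{y\in\Gamma}W_y(v(y))+\tfrac12\int mv^2.$$

*Here $\Gamma$ is finite, $0\le m\le3$, and each $W_y\ge0$ is smooth and convex with bounded second derivative. Assume that each unit ball $O$ of $M_\ell$ satisfies one of the following:*

1. *$m\ge1/2$ on $O$.*
2. *$\mathcal V$ contains the smooth functions compactly supported in $O\setminus\partial M_\ell$, and every point of $O$ is within $\delta_0$ of some $y\in\Gamma$ with $W_y''\ge1$ outside $[-2,2]$.*

*Let $G_1,G_2$ be $C^1$ functions on $C(M_\ell)$ with $\|DG_i(v)\|\le A\|v\|$. Suppose that $G_1$ depends only on $v$ in $B_1$, and $G_2$ only on $v$ outside $B_{R/2}$. Then*

$$|\operatorname{Cov}_\mu(G_1,G_2)|\le Ce^{-cR}A^2\,\mathbb E_\mu\|v\|^2,$$

*where $c,C$ do not depend on $\Gamma$, $W$ or $m$.*

**Proof of Theorem 4.1.** We may assume that $R$ is large. Call the system of radius $R$ *small*. Call the other system, which is either the one of radius $2R$ or the whole model, *large*. Let $\mathcal V$ be the space of the large system. Lemma 2.1 applies to both, with $L=R$.

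*Step 1: changing the wall and the mass.* We keep the space $\mathcal V$, and replace the wall and mass of the large system by those of the small one.

Let $N=R^K$, with $K$ large. Choose a set $\Gamma$ of at most $(RN)^C$ points in the region where the large wall is finite. Require that $\Gamma$ be $1/N$-dense in this region and that $\Gamma\cap B_R$ be $1/N$-dense in $B_R$. In case (iii), take $\Gamma$ empty.

Let $w$ be smooth, with $w=0$ on $(-\infty,0]$, $0\le w''\le1$, and $w''=1$ on $[1,\infty)$. For either choice of wall and mass, put

$$U_\theta(v)=\sum_{y\in\Gamma}w\big(N(|v(y)|-b(y))\big)+\tfrac12\int mv^2,$$

omitting the terms with $b(y)=\infty$.

Suppose that $\|v\|_{C^{1/4}}\le N^{1/8}$ and $|v|\le b+N^{-1/2}$ on $\Gamma$. Then $|v|\le(1+CN^{-1/8})b$ everywhere. If the condition on $\Gamma$ fails, then $U_\theta\ge cN$. Therefore

$$Z(b,m)\le\mathbb Ee^{-U_\theta}\le Z\big((1+CN^{-1/8})b,m\big)+e^{-cN}+2\exp(-N^{1/4}/R^C).$$

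By Lemma 2.1(b),(c), replacing $Z$ by $\mathbb Ee^{-U_\theta}$ changes its logarithm by at most $R^CN^{-1/8}$.

Now put $U=(1-\tau)U_\theta^{\rm large}+\tau U_\theta^{\rm small}$, for $0\le\tau\le1$. The two potentials have the same dependence on $\theta$, so

$$\partial_\theta\partial_\tau\log\mathbb Ee^{-U}=\operatorname{Cov}_\mu(\partial_\theta U,\partial_\tau U). \tag{4.1}$$

We check the hypotheses of Lemma 4.1. In cases (i) and (iii), the mass is at least one everywhere. In case (ii), one of the two potentials has weight at least $1/2$. For that potential, every unit ball either carries mass at least one or lies in the region where the wall equals one.

The function $\partial_\theta U$ depends only on $v$ in $B_1$, and $\partial_\tau U$ only on $v$ outside $B_{R/2}$. Their derivatives have norm at most $(RN)^C\|v\|$. This bound is uniform in $b$, because the wall terms vanish unless $\|v\|\ge b/2$. Finally, the density of $\mu$ is at most $\exp(R^C)$, so Lemma 2.1(a) gives $\mathbb E_\mu\|v\|^2\le R^C$.

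Hence (4.1) is at most $(RN)^Ce^{-cR}$ in absolute value. Integrate it in $\theta$ and $\tau$. Since $K$ is arbitrary, the replacement changes the function $F$ of the large system by $O(R^{-\infty})$.

*Step 2: changing the space.* Let $a$ be $q_\ell$ plus the mass form of the small system at $\theta=0$. Up to a factor independent of $\theta$, the partition function is now the expectation of

$$1\{|v|\le b_\theta\text{ on }B_R\}\exp\Big(-\tfrac12\int(m_\theta-m)v^2\Big) \tag{4.2}$$

under the Gaussian law of $(\mathcal V,a)$. Write $v=v'+v''$ with independent summands. The Cameron–Martin space of $v'$ is $\mathcal V_R$, and that of $v''$ is its $a$-orthogonal complement.

Let $f$ be smooth, equal to $c_0R$ on $B_R$ and to $0$ outside $B_{2R}$, with derivatives of orders $1,\dots,s$ bounded by $Cc_0$. Take $\psi$ in the orthogonal complement and put $\tilde\psi=e^f\psi$. Since $(e^{2f}-1)\psi\in\mathcal V_R$, Leibniz' rule gives

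$$a(\psi)=a(e^{-f}\tilde\psi,e^f\tilde\psi)\ge a(\tilde\psi)-Cc_0\|\tilde\psi\|^2_{W^{s,2}(B_{2R}\setminus B_R)}\ge\tfrac12a(\tilde\psi)$$

for $c_0$ small. The last inequality holds because $a$ controls the derivatives of order $s$, and the mass is at least one on every unit cube meeting $B_{2R}\setminus B_R$.

Since $a\ge R^{-C}\|\cdot\|_{s,2}^2$, it follows that

$$\|\psi\|_{W^{s,2}(B_R)}\le R^Ce^{-c_0R}a(\psi)^{1/2}.$$

By (2.7), outside an event of probability $\exp(-e^{cR})$ we have $\|v''\|_{B_R}\le e^{-c_0R/2}$ and $\|v'\|\le e^{c_0R/4}$. When both bounds hold, deleting $v''$ from (4.2) moves the wall by at most $e^{-c_0R/2}$ and changes the exponent by $O(e^{-c_0R/4})$. By Lemma 2.1(b),(c), the logarithm of the expectation changes by $O(e^{-cR})$. What remains is the small system. ∎

## 5. THE NORMALIZING CONSTANT

In each of the three cases we define a continuous linear functional $\Theta_\ell$ on $C(M)$.

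In cases (ii) and (iii), it is the derivative of $\log Z$ with respect to the mass. Thus $\Theta_\ell(\omega)$ is the mean of $-\frac12\int\omega v^2$ under the law with wall $b$ and mass $m$.

In case (i), the function $\omega\mapsto\log Z(b(1+\omega),1)$ is concave and bounded near $0$. We let $\Theta_\ell$ be any supergradient of it at $0$. One exists by the Hahn–Banach theorem.

Put $\bar b=b$ in case (i), and $\bar b=1$ otherwise.

**Lemma 5.1.** *There are local functionals $\mathcal A_j$ of weight $j$, depending on the case and on $(b,m)$, such that for every $N$ and every smooth $\omega$,*

$$\Theta_\ell(\omega)=\sum_{j=0}^N\ell^{j-d}\mathcal A_j(\omega)+O(\ell^{N+1-d}/\bar b),\qquad\mathcal A_j(\omega)=O(1/\bar b),$$

*uniformly in $b$ and $m$.*

**Proof.** By linearity we may take $\omega$ as in Section 4. Then $\omega=\ell^{-d}\int\omega_x\,dx$, so

$$\ell^d\,\Theta_\ell(\omega)=\int\Theta_\ell(\omega_x)\,dx. \tag{5.1}$$

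For $R=8,16,32,\dots$, put $g_R=F_R'(0)-F_{R/2}'(0)$, with the convention $F_4=0$.

*Step 1: smoothness and decay of $g_R$.* Split the range of $x$ according to the set $I$ of indices $i\le p$ with $x_i\le3R\ell$. On the piece belonging to $I$, write $x=\xi+\ell\bar z$, where $\xi$ lies in the face $\{x_i=0,\ i\in I\}$ of the chart, and

$$\bar z_i=z_i\in[-1,3R]\ \ (i\in I),\qquad\bar z_i=3R\ \ (i\le p,\ i\notin I),\qquad\bar z_i=0\ \ (i>p).$$

The faces outside $I$ do not meet $B_{2R}$. For fixed $z_I$, the boxes and spaces of the systems of radii $R$ and $R/2$ therefore do not depend on $(\xi,\ell)$. Their coefficients (2.5) and the function $\omega_x$ are smooth in $(\xi,\ell)$ for $0\le\ell\le c/R$, with derivatives bounded by powers of $R$.

The partition function of either system is a product of two factors. The first is $\mathbb E\exp(-\frac12\int mv^2)$, which is a Fredholm determinant to the power $-1/2$. The embedding $\mathcal V_R\subset L^2$ has Hilbert–Schmidt norm at most $R^C$. Hence the logarithm of this factor is smooth, with derivatives bounded by powers of $R$.

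The second factor is the probability that $|v/b_\theta|\le1$ on the wall region, under the Gaussian law which includes the mass. It equals one in case (iii). Otherwise Theorem 3.1 applies to $v/b_\theta$, with $L=R\bar b$.

Thus $F_R$ has $C^n$ norm at most $(R\bar b)^{C_n}$ as a function of $(\theta,\xi,\ell)$. On the other hand,

$$F_R-F_{R/2}=O((R\bar b)^{-\infty}).$$

For $\bar b\le R^C$ this is Theorem 4.1. For larger $\bar b$, both functions are $O(e^{-\bar b})$ by Lemma 2.1(a). The interpolation inequality (3.6) now gives

$$\|g_R(z_I;\cdot,\cdot)\|_{C^n}=O((R\bar b)^{-\infty})\quad\text{for every }n, \tag{5.2}$$

uniformly in $z_I$. Theorem 3.1 also gives continuity in $b$ and $m$ and, after a smooth change of the variable $y$, piecewise continuity in $z_I$. So we may integrate in these variables.

*Step 2: the expansion.* Let $R$ be the largest power of two not exceeding $c/\ell$. As above, $F-F_R=O((R\bar b)^{-\infty})$, while $|F_R''|\le(R\bar b)^C$.

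In case (i), $F(\theta)\le\theta\,\Theta_\ell(\omega_x)$ for both signs of $\theta$. In the other cases, $F'(0)=\Theta_\ell(\omega_x)$ and $F''=\frac14\operatorname{Var}\int\omega_xv^2\le R^C$. Taking $|\theta|$ to be a large negative power of $R\bar b$, we obtain in all cases

$$\Theta_\ell(\omega_x)=F_R'(0)+O((\ell/\bar b)^\infty).$$

By (5.1) and telescoping,

$$\ell^d\,\Theta_\ell(\omega)=\sum_{R\le c/\ell}S_R(\ell)+O((\ell/\bar b)^\infty),$$

where

$$S_R(\ell)=\sum_I\ell^{|I|}\int_{[-1,3R]^I}\int g_R(z_I;\xi,\ell)\,d\xi\,dz_I. \tag{5.3}$$

The domains of integration in (5.3) do not depend on $\ell$. By (5.2), $S_R$ is smooth on $[0,c/R]$, and each of its derivatives is $O((R\bar b)^{-\infty})$. Apply Taylor's formula at $\ell=0$ and sum over $R$. The Taylor polynomials with $R>c/\ell$ contribute $O((\ell/\bar b)^\infty)$. This proves the expansion, with

$$\mathcal A_j(\omega)=\frac1{j!}\sum_RS_R^{(j)}(0). \tag{5.4}$$

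Since $\Theta_\ell$ was defined without charts, so are its coefficients $\mathcal A_j$.

*Step 3: the form of the coefficients.* Fix $R$ and $z_I$. Expand the coefficients (2.5) and $\omega(x+\ell y)$ in $\ell$ up to order $i$, with $x=\xi+\ell\bar z$. Each becomes a finite combination of fixed polynomials in $y$, plus $\ell^{i+1}$ times a smooth remainder. The coefficients of the combination are $\ell^w$ times a quantity of weight $w$ evaluated at $\xi$, or $\ell^{|\gamma|}\partial^\gamma\omega(\xi)$.

Treat these finitely many numbers, and the factor $\ell^{i+1}$, as independent parameters. Coercivity is an open condition, so $g_R$ is smooth in them by Theorem 3.1. It is linear in $\omega_x$, being a first derivative in that direction. By the chain rule, the coefficient of $\ell^i$ in $g_R$ is

$$\sum_{|\gamma|\le i}(\text{a universal density of weight }i-|\gamma|)\ \partial^\gamma\omega(\xi).$$

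By (5.3), each term of (5.4) has the form (2.3).

It remains to sum these densities over $R$. Finitely many quantities of positive weight may be prescribed arbitrarily at a point, and those of weight zero may be varied slightly, by changing the data in a small neighbourhood of that point. This preserves (2.2) if the neighbourhood is small enough. Including these values as parameters in Step 1, we see that (5.2) holds for them as well. So the polynomials of fixed weight converge, together with the derivatives of their coefficients. ∎

**Proof of Theorem 2.1.** For constant $b$ and $m$, write $\Phi(b,m)=\log Z(b,m)$ for the whole model. Then

$$\Phi(1,0)=\log\mathbb P(\|u\|<\varepsilon),\qquad\Phi(\infty,m)=-\tfrac12\mathcal D(m\ell^{-2s}),$$

where $\mathcal D(\lambda)=\log\det(I+\lambda Q^{-1})$ is the logarithm of the Fredholm determinant.

The function $b\mapsto\Phi(b,1)$ is concave. Wherever it is differentiable, $b\,\partial_b\Phi=\Theta_\ell^{\rm(i)}(1)$. Consequently

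$$\log\mathbb P(\|u\|<\varepsilon)=-\tfrac12\mathcal D(\ell^{-2s})-\int_1^\infty\Theta_\ell^{\rm(i)}(1)\,\frac{db}b-\int_0^1\Theta_\ell^{\rm(ii)}(1)\,dm. \tag{5.5}$$

By Lemma 5.1, each integral has a complete expansion in the powers $\ell^{j-d}$, whose coefficients are local invariants of weight $j$.

Put $\lambda=\ell^{-2s}$. Case (iii) of the lemma gives

$$\lambda\mathcal D'(\lambda)=-2\Theta_\ell^{\rm(iii)}(1)\sim\sum_jr_j\lambda^{(d-j)/2s},$$

with local invariants $r_j$ of weight $j$. Integrating, we find a constant $\mathcal D_0$ such that

$$\mathcal D(\lambda)\sim\sum_{j\ne d}\frac{2s\,r_j}{d-j}\lambda^{(d-j)/2s}+r_d\log\lambda+\mathcal D_0. \tag{5.6}$$

For $d/2s<\operatorname{Re}z<1$, summation over the eigenvalues of $Q$ gives

$$\zeta_Q(z)=\frac{z\sin\pi z}\pi\int_0^\infty\lambda^{-z-1}\mathcal D(\lambda)\,d\lambda.$$

By (5.6) the integral continues meromorphically. Near $0$ it equals $r_dz^{-2}+\mathcal D_0z^{-1}+O(1)$. Hence $\zeta_Q(0)=r_d$ and $\log\det Q=-\mathcal D_0$. Substituting (5.6) in (5.5), with $\ell=\varepsilon^{1/\nu}$, proves (2.4).

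Finally, $M_\ell$ carries $c\ell^{-d}$ disjointly supported bumps of height one and bounded $q_\ell$-norm. Decompose $v$ along them as in Step 2 of Theorem 3.1. Given the remainder, the event $\|v\|\le1$ confines each of $c\ell^{-d}$ independent standard normal variables to an interval of bounded length. Its probability is thus at most $\exp(-c\ell^{-d})$, and $A_0>0$. ∎

**Corollary 5.1.** *(a) If $M$ has no boundary, then $A_j=0$ for odd $j$. If in addition $d$ is odd, then*

$$\lim_{\varepsilon\to0}\ \exp\Big(\sum_{j<d}A_j\varepsilon^{(j-d)/\nu}\Big)\,\mathbb P(\|u\|<\varepsilon)=(\det Q)^{1/2}.$$

*(b) Let $M$ be a compact surface with smooth, possibly empty, boundary. Let $K$ be its Gauss curvature, $k_g$ the geodesic curvature of the boundary, and $\chi(M)$ the Euler characteristic. Let $V$ be smooth, let $P=-\Delta+V$ be positive under the Dirichlet condition, and let $Pu=n$. There are universal constants $\kappa>0,\sigma,c_1,c_2,c_3$ such that*

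$$\mathbb P(\|u\|<\varepsilon)=C_{M,V}\,\det(P)\ \varepsilon^{\frac{\chi(M)}3-\frac1{2\pi}\int V}\exp\Big(-\frac{\kappa|M|}{\varepsilon^2}-\frac{\sigma|\partial M|}\varepsilon\Big)(1+O(\varepsilon)),$$

*where $\log C_{M,V}=c_1\int_MV+c_2\int_MK+c_3\int_{\partial M}k_g$.*

*(c) For (P), formula (1.4) holds with the same $\kappa,\sigma,c_1$.*

**Proof.** Integrate by parts in (2.3), so that the interior term becomes $\int e\,\omega\,dx$. The boundary terms keep their form, and $e/\rho$ does not depend on the chart.

(a) The change of chart $x\mapsto-x$ multiplies a density of weight $j$ by $(-1)^j$. So $e=0$ for odd $j$. When $d$ is odd, this applies to both $A_d$ and $\zeta_Q(0)$.

(b) Here $s=2$, $\nu=1$ and $\zeta_Q(z)=\zeta_P(2z)$. Thus $(\det Q)^{1/2}=\det P$. The heat trace expansion [15] gives

$$\zeta_P(0)=\frac{\chi(M)}6-\frac1{4\pi}\int V.$$

At the centre of normal coordinates, the quantities of weight zero are universal constants. Those of weight one vanish, and those of weight two are universal combinations of $K$ and $V$. This identifies the interior terms for $j=0,1,2$.

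Near the boundary, use arc length and distance to the boundary as coordinates. On the boundary, the quantities of weight zero are constants and those of weight one are multiples of $k_g$. The boundary term is therefore $\sigma\int\omega$ for $j=1$, and $\int(c\,k_g\omega+c'\partial_1\omega+c''\partial_2\omega)$ for $j=2$. The derivatives of $\omega$ cancel on summing over a partition of unity.

(c) Argue in the same way in Cartesian coordinates. Now $K=k_g=0$, and each corner adds a universal constant to $A_2$. By Poisson summation,

$$\operatorname{Tr}e^{-t(\alpha^2-\Delta)}=e^{-\alpha^2t}\Big(\frac1{2\sqrt{\pi t}}-\frac12\Big)^2+O(e^{-c/t}).$$

Its constant term is $\zeta_Q(0)=\frac14-\frac{\alpha^2}{4\pi}$. ∎

## 6. MAP ESTIMATION WITH AN UNKNOWN MODEL

In (1.2) each model has its own denominator, so the values of $J_y$ for different models cannot be compared. Theorem 2.1 supplies the missing factors.

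Let $q_1,\dots,q_r$ be forms satisfying (2.2) on the same space $\mathcal H$. An index $\iota$ is drawn with probabilities $\pi_i>0$, and $u$ is drawn from the model $q_\iota$. We observe $\dot y=h(u)+\tilde n$, where $h$ is Lipschitz and $\tilde n$ is an independent white noise on $M$. Put

$$\Lambda(\phi)=\exp\Big(\int_Mh(\phi)\,dy-\tfrac12\int_Mh(\phi)^2\Big),$$

$$N_i(\varepsilon)=\varepsilon^{s\zeta_{Q_i}(0)/\nu}\exp\Big(-\sum_{j<d}A_j(q_i)\,\varepsilon^{(j-d)/\nu}\Big).$$

**Theorem 6.1.** *There is $C(y)\in(0,\infty)$ such that, for every $i$ and every nonrandom $\phi\in\mathcal H$, in probability as $\varepsilon\to0$,*

$$\frac{\mathbb P(\iota=i,\ \|u-\phi\|<\varepsilon\mid y)}{N_i(\varepsilon)}\longrightarrow C(y)\,\pi_i\,(\det Q_i)^{1/2}e^{-A_d(q_i)}\,e^{-q_i(\phi)/2}\Lambda(\phi). \tag{6.1}$$

*A single denominator gives finite nonzero limits for all the models if and only if the $d+1$ local invariants $A_0,\dots,A_{d-1},\zeta_Q(0)$ do not depend on $i$.*

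**Proof.** Use a reference measure under which $\dot y$ is white noise independent of $(\iota,u)$. The true law of $y$ is equivalent to its reference law. By Bayes' formula, the numerator in (6.1) is

$$C(y)\,\pi_i\,\mathbb P_i(\|u-\phi\|<\varepsilon)\ \mathbb E_i\big[\Lambda(u)\,\big|\,\|u-\phi\|<\varepsilon\big],$$

where $\mathbb E_i$ integrates over $u$ only and $C(y)^{-1}=\sum_i\pi_i\mathbb E_i\Lambda(u)$.

For fixed $u$, the variables $\Lambda(u)$ and $\Lambda(\phi)$ are the densities of two shifts of white noise. Their $L^1$ distance is at most $\|h(u)-h(\phi)\|_{L^2(M)}$, which is $O(\varepsilon)$ on the ball. So the last factor tends to $\Lambda(\phi)$ in probability.

The Gaussian Onsager–Machlup formula [2, Corollary 4.7.8] states that

$$\mathbb P_i(\|u-\phi\|<\varepsilon)/\mathbb P_i(\|u\|<\varepsilon)\to e^{-q_i(\phi)/2}.$$

Theorem 2.1 now gives (6.1). The last assertion follows because $N_i/N_{i'}$ has a finite nonzero limit only when it is identically one. ∎

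**Remark.** When the invariants agree, the right side of (6.1) is the conditional Onsager–Machlup functional of the pair $(i,\phi)$. For the operators $P_i=-\Delta+V_i$ of Corollary 5.1(b), they agree exactly when $\int V_i$ does not depend on $i$. The logarithm of the functional is then, up to a constant,

$$\log\pi_i+\log\det P_i-\tfrac12\int_M(P_i\phi)^2+\log\Lambda(\phi).$$

In (P), the ratio of the normalizing constants for $\alpha$ and for $0$ is asymptotic to a positive multiple of $\varepsilon^{-\alpha^2/2\pi}$. This is the rate of the divergence noted in [6].

## APPENDIX

**Proof of Lemma 4.1.** Put

$$a(\psi)=q_\ell(\psi)+\int m\psi^2,\qquad\|\psi\|_*^2=a(\psi)+\|\psi\|_2^2.$$

By (2.6), $\|\cdot\|_*\asymp\|\cdot\|_{s,2}$. Let $\pi_n$ be the projection onto the span $\mathcal V^n$ of the first $n$ eigenfunctions of $a$ relative to $L^2$. It is orthogonal for both $a$ and $\|\cdot\|_*$. The embedding $\mathcal V\subset C(M_\ell)$ is compact, so $1-\pi_n$ tends to zero in norm as a map into $C(M_\ell)$.

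Let $\mu_n$ be the probability measure on $\mathcal V^n$ with density proportional to

$$\exp\Big(-\tfrac12a(v)-\sum_yW_y(v(y))\Big).$$

The Gaussian series converges uniformly, almost surely and in all moments. It therefore suffices to prove the estimate for $\mu_n$ with $n$ large. Below, $\mathbb E$ refers to $\mu_n$, and $o(1)$ refers to $n\to\infty$ with all other data fixed.

For a map $X:\mathcal V^n\to\mathcal V$ of class $W^{1,2}(\mu_n)$, define

$$\mathcal E(X)=\mathbb E\Big[\|DX\|_{HS}^2+a(X)+\sum_yW_y''(v(y))\,X(y)^2\Big],$$

where the Hilbert–Schmidt norm is taken with respect to $\|\cdot\|_*$. The main point is that, for large $n$,

$$\mathbb E\|X\|_*^2\le C\,\mathcal E(X). \tag{A.1}$$

*Step 1: an inequality on the line.* Suppose that $\mathcal U''(t)=a_0+K(t)$, where $0\le a_0\le C$, $K\ge0$ is continuous, and $K\ge1/4$ outside an interval of length $8$. We claim that

$$\int g^2e^{-\mathcal U}\le C\int(g'^2+Kg^2)e^{-\mathcal U}. \tag{A.2}$$

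Let $t_0$ minimize $\mathcal U$, and let $t_1>t_0$ be the first point with $\int_{t_0}^{t_1}K=1$. Then $t_1-t_0\le12$, and $0\le\mathcal U'\le C$ on $[t_0,t_1]$. So $e^{-\mathcal U}\ge ce^{-\mathcal U(t_0)}$ there. Average the inequality

$$g(t_0)^2\le2g(t)^2+24\int_{t_0}^{t_1}g'^2$$

over $t\in[t_0,t_1]$ with weight $K(t)$. This bounds $g(t_0)^2e^{-\mathcal U(t_0)}$ by the right side of (A.2).

Since $\mathcal U'\ge1$ beyond $t_1$, the tail $\Psi(t)=\int_t^\infty e^{-\mathcal U}$ is at most $13e^{-\mathcal U(t)}$ for $t\ge t_0$. Moreover,

$$\int_{t_0}^\infty g^2e^{-\mathcal U}=g(t_0)^2\Psi(t_0)+2\int_{t_0}^\infty gg'\Psi.$$

The Cauchy–Schwarz inequality gives the required bound on $[t_0,\infty)$. The other half line is treated in the same way.

*Step 2: proof of (A.1).* Choose disjoint closed balls $O_i$ of radius $\delta$ in the interior of $M_\ell$, such that the concentric balls of radius $C\delta$ cover $M_\ell$. Put $g_i=\min_{O_i}|X|$. The local embedding $W^{s,2}\subset C^{1/2}$ gives

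$$\|X\|_2^2\le C\delta^d\sum_ig_i^2+C\delta\|X\|_*^2.$$

Fix $\delta$ so that $C\delta\le1/2$, and put $\delta_0=\delta/2$. Then

$$\|X\|_*^2\le2a(X)+C\sum_ig_i^2. \tag{A.3}$$

If $m\ge1/2$ on $O_i$, then $g_i^2\le C\int_{O_i}mX^2$. These indices contribute at most $Ca(X)$ to (A.3).

For any other index, the second alternative of the lemma holds. Take a smooth bump $\psi_i\in\mathcal V$, supported in $O_i$, with $0\le\psi_i\le1$ and $\|\psi_i\|_*\le C$. We may require $\psi_i(y_i)=1$ at a point $y_i\in\Gamma$ for which $W_{y_i}''\ge1$ outside $[-2,2]$.

Put $e_i=\pi_n\psi_i$, and condition $\mu_n$ on a line $v+te_i$. The conditional density is $e^{-\mathcal U}$, where

$$\mathcal U''(t)=a(e_i)+K(t),\qquad K(t)=\sum_yW_y''\big(v(y)+te_i(y)\big)\,e_i(y)^2.$$

We have $a(e_i)\le C$, and $e_i(y_i)\ge1/2$ for large $n$. So (A.2) applies to $g_i$ along the line. Its derivative satisfies $|g_i'|\le C\|DX\,e_i\|_*$. Also $e_i\to\psi_i$ uniformly, and $g_i\le|X(y)|$ for $y\in O_i$. Therefore

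$$\mathbb Eg_i^2\le C\,\mathbb E\Big[\|DX\,e_i\|_*^2+\sum_{y\in\Gamma\cap O_i}W_y''X(y)^2\Big]+o(1)\,\mathbb E\|X\|_*^2.$$

The $\psi_i$ are orthogonal and have bounded norms, so $\sum_i\|DX\,e_i\|_*^2\le C\|DX\|_{HS}^2$. Summing over $i$ and using (A.3) proves (A.1).

*Step 3: decay.* The measure $\mu_n$ has a smooth, strongly convex potential with bounded Hessian. The Helffer–Sjöstrand representation [8] states that

$$\operatorname{Cov}(G_1,G_2)=\mathbb E[DG_2(X)],$$

where $X$ is the $\mathcal V^n$-valued solution of

$$\mathcal E(X,Y)=\mathbb E[DG_1(Y)]\quad\text{for all }\mathcal V^n\text{-valued }Y. \tag{A.4}$$

Here $X$ is the gradient of the solution of the Poisson equation for $G_1-\mathbb EG_1$.

Let $f$ be smooth, equal to $0$ on $B_1$ and to $c_0R$ outside $B_{R/2}$, with derivatives of orders $1,\dots,s$ bounded by $Cc_0$. Put $\tilde X=e^fX$, and take $Y=\pi_n(e^f\tilde X)$ in (A.4).

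By orthogonality, $\pi_n$ may be dropped from the first two terms of $\mathcal E$. Dropping it from the third costs $o(1)\mathbb E\|\tilde X\|_*^2$. In that term the weights $e^{-f}$ and $e^f$ then cancel exactly. Leibniz' rule and (A.1) give, for $c_0$ small and $n$ large,

$$\mathcal E(X,Y)\ge\mathcal E(\tilde X)-(Cc_0+o(1))\,\mathbb E\big[\|D\tilde X\|_{HS}^2+\|\tilde X\|_*^2\big]\ge c\,\mathbb E\|\tilde X\|_*^2.$$

Since $f=0$ on $B_1$, the right side of (A.4) is at most

$$CA\,(\mathbb E\|v\|^2)^{1/2}(\mathbb E\|\tilde X\|_*^2)^{1/2}.$$

Hence $\mathbb E\|\tilde X\|_*^2\le CA^2\mathbb E\|v\|^2$. Finally, $X=e^{-c_0R}\tilde X$ outside $B_{R/2}$, and so

$$|\operatorname{Cov}(G_1,G_2)|=e^{-c_0R}\,\big|\mathbb E[DG_2(\tilde X)]\big|\le Ce^{-c_0R}A^2\,\mathbb E\|v\|^2.\qquad∎$$
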